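\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The exact worst-case gain of the ODE approach\\ to multiple choice quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ODE approach of Shao and Wu integrates a softmax system along a decreasing sequence of temperatures. Its analysis uses only the last temperature and certifies only local optimality. We ask what the other temperatures contribute. For a quadratic objective with at most $d$ choices per block, we prove that geometric cooling with ratio $\gamma$, from almost every initial point, beats the random assignment by at least $\gamma\kappa_d$ times the sum of all critical temperatures, where $\kappa_d=\frac16\big(\frac{d^2}{d-1}\ln\frac{d}{d-1}-1\big)$. For every $d\ge2$, no cooling schedule achieves a constant larger than $\kappa_d$. The proof rests on a sharp inequality between the entropy of a probability vector and the spectrum of the softmax Jacobian. For MAX-CUT, the guaranteed surplus under slow cooling is exactly $(4\ln2-1)/24$ times the graph energy, while the optimal constant for the maximum cut itself is $1/8$.
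\end{abstract}

\section{Introduction}

This paper concerns the multiple choice polynomial program (MCPP)
\begin{equation}\label{eq:mcpp}
\min f(x^{(1)},\dots,x^{(m)}),\qquad x^{(j)}\in\{0,1\}^{d_j},\quad \sum_{i=1}^{d_j}x^{(j)}_i=1,\quad j\in[m],
\end{equation}
where $2\le d_j\le d$, $n=\sum_jd_j$, and $f$ is a quadratic polynomial that is affine in each block $x^{(j)}$. The convex hull $\mathcal Y$ of the feasible region is a product of simplices. Its center $c$ has entries $1/d_j$, and $f(c)$ is the mean value of a uniformly random assignment. We call $f(c)-f(x)$ the \emph{gain} of $x$.

Shao and Wu \cite{SW} solve \eqref{eq:mcpp} approximately by means of the system
\begin{equation}\label{eq:ode}
\frac{\rmd y^{(j)}}{\rmd t}=-y^{(j)}+\sigma\big(-\Phi^{(j)}(y);1/T\big),\qquad
\sigma_i(z;\beta)=\frac{e^{\beta z_i}}{\sum_ke^{\beta z_k}},
\end{equation}
where $\Phi^{(j)}=\partial f/\partial x^{(j)}$. They integrate it to equilibrium at the temperatures $T_s=\gamma^{s-1}T_1$ in turn, with $\gamma=0.95$, and then round greedily. This is a form of mean-field annealing \cite{Bil,PS}. Their analysis gives conditions under which the last equilibrium yields a local optimum. For generic objectives with binary blocks, the stable low-temperature equilibria were identified in \cite{SP}. Results of this kind do not separate the method from greedy search, and they make no use of the cooling. We therefore ask: \emph{how much gain does the cooling guarantee?}

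The answer is spectral. Equip the tangent space $\mathcal T$ of $\mathcal Y$ with the norm $\|v\|^2=\sum_jd_j|v^{(j)}|^2$, and let $Q$ be the self-adjoint operator on $\mathcal T$ that represents the Hessian of $f$. It has trace zero, and we assume $Q\ne0$. Write its negative eigenvalues as $-\mu_1\le-\mu_2\le\cdots<0$, and put
\begin{equation}\label{eq:kappa}
\Lambda(f)=\sum_i\mu_i,\qquad \kappa_d=\frac16\Big(\frac{d^2}{d-1}\ln\frac d{d-1}-1\Big).
\end{equation}
We call the $\mu_i$ the \emph{critical temperatures}. For MAX-$k$-CUT, the point $c$ is the ``uninformative equilibrium'' of \cite{SW}, and it acquires one more unstable direction whenever $T$ falls below one of the $\mu_i$. The first critical temperature has long been used to decide where to start annealing \cite{PS}. We show that every one of them contributes to the final gain, although the trajectory has usually left $c$ by the time it is reached. If the cooling starts high enough, then up to an error that vanishes with the stopping tolerances,
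\begin{equation}\label{eq:intro}
f(c)-f(x)\ \ge\ \gamma\,\kappa_d\,\Lambda(f)
\end{equation}
for almost every initial point (Theorem~\ref{thm:lower}). No genericity or sign condition on $f$ is needed. Moreover, $\kappa_d$ is optimal for every $d$ (Theorem~\ref{thm:upper}). We make no claim about running time.

For MAX-CUT, $4\Lambda(f)$ is the energy $\mathcal E$ of the graph, that is, the sum of the absolute values of its eigenvalues. The gain is the surplus of the cut over half the total weight. R\"aty and Tomon \cite{RT} used semidefinite programming to prove that an $m$-vertex graph has a cut of surplus $\Omega(\mathcal E/\log m)$. By Eq.~\eqref{eq:intro}, the ODE approach exceeds this bound by a logarithmic factor. The earlier argument closest to ours is due to Janzer, Tomon and Yip \cite{JTY}. They add a fixed quadratic penalty on the cube and use saturation of coordinates to turn least-eigenvalue estimates into surplus estimates. We replace saturation by an entropy inequality that applies at every stable equilibrium, and we integrate over the strength of the penalty. Applied to their penalty, the same integration gives the sharp existence bound $\mathcal E/8$. Guarantees relative to the optimum, such as the semidefinite ones in \cite{GW,Has}, are of a different type and are not improved here.

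Section~\ref{sec:cool} describes the cooling as a descent of the free energy. Section~\ref{sec:ent} proves the entropy inequality, and Section~\ref{sec:worst} gives the guarantee and the matching instances. We treat MAX-$k$-CUT in Section~\ref{sec:cut} and close with some open questions in Section~\ref{sec:end}.

\section{The cooling schedule: A descent of the free energy}\label{sec:cool}

For a probability vector $p$ on $r$ points, let $D(p)=\sum_ip_i\ln(rp_i)\ge0$. On $\mathcal Y$ we set
\[
D(y)=\sum_jD(y^{(j)}),\qquad F_T(y)=f(y)+TD(y).
\]
The equilibria of Eq.~\eqref{eq:ode} are the critical points of $F_T$ in the relative interior of $\mathcal Y$. Let $M(p)=r(\operatorname{diag}p-pp^\top)$, acting on the vectors with zero sum, and let $M(y)=\bigoplus_jM(y^{(j)})$. The Hessian of $D$ is the form $\sum v_i^2/y_i$, which is represented on $\mathcal T$ by $M(y)^{-1}$. We call an equilibrium $\bar y$ \emph{stable} if the Hessian of $F_T$ at $\bar y$ is positive semidefinite:
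\begin{equation}\label{eq:stable}
Q+TM(\bar y)^{-1}\succeq0 .
\end{equation}
Gershgorin's theorem gives $M(y)\preceq d/2$. Hence $F_T$ is strictly convex when $T>d\mu_1/2$.

As in any implementation, each stage lasts a finite time. This matters, because a trajectory placed exactly at $c$ may stay there forever.

\begin{defn}[run]
Let $T_1>\dots>T_S>0$, and let $y_0$ be an interior point of $\mathcal Y$. In a run with tolerance $\varepsilon$, the point $y_s$ is obtained from $y_{s-1}$ by following Eq.~\eqref{eq:ode} with $T=T_s$ for an integer time, chosen so that $\|y_s-\bar y_s\|_\infty\le\varepsilon$. Here $\bar y_s$ is the limit of that trajectory. The output $x$ is obtained from $y_S$ by greedy steps, at least one per block. Each step replaces one block by a unit vector that minimizes $f$ with the other blocks fixed.
\end{defn}

Greedy steps do not increase $f$. In \cite{SW} the point $y_S$ is first moved to a nearby barycenter of a face, which adds only an error proportional to the distance moved.

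The next proposition collects standard facts. See \cite{Hop,HS} for the Lyapunov function and \cite{Lee} for the avoidance of saddle points.

\begin{prop}\label{prop:dyn}
Along an interior trajectory of Eq.~\eqref{eq:ode}, $F_T$ is nonincreasing, and the trajectory converges to an equilibrium. For a given sequence of temperatures and almost every $y_0$, all the limits $\bar y_s$ of all runs from $y_0$ are stable.
\end{prop}

\begin{proof}
Let $b$ be the softmax term in Eq.~\eqref{eq:ode}. Up to a constant on each block, $\nabla F_T=T(\ln y-\ln b)$. Therefore
\[
-\frac{\rmd F_T}{\rmd t}=T(y-b)\cdot(\ln y-\ln b)\ge T|\dot y|^2.
\]
The entries of $b$ are bounded below, so the trajectory stays in a compact part of the interior. There $F_T$ is analytic and its tangential gradient is $O(|\dot y|)$. This is the angle condition under which \L ojasiewicz's theorem gives convergence to a single point \cite{AMA}.

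The linearization at an equilibrium is $-T^{-1}M(Q+TM^{-1})$. If \eqref{eq:stable} fails, it has a positive eigenvalue. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the equilibrium then has an open neighborhood in which the points that never leave form a null set. Countably many such neighborhoods cover all the equilibria that are not stable. The time-one map is a diffeomorphism of the affine hull of $\mathcal Y$, so the points converging to these equilibria form a null set. Finally, $y_{s-1}$ is the image of $y_0$ under one of countably many diffeomorphisms.
\end{proof}

The Dirichlet initial data used in \cite{SW} avoid the exceptional set with probability one.

Lowering the temperature from $T_s$ to $T_{s+1}$ at the point $y_s$ decreases the free energy by $(T_s-T_{s+1})D(y_s)$, and the ODE decreases it further. With the convention $T_{S+1}=0$, we obtain
\begin{equation}\label{eq:cool}
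f(x)\le F_{T_1}(y_1)-\sum_{s=1}^S(T_s-T_{s+1})D(y_s).
\end{equation}
Condition \eqref{eq:stable} forces $M(\bar y_s)$ to have small eigenvalues. It remains to find how large these force $D(\bar y_s)$ to be.

\section{An entropy inequality for a single block}\label{sec:ent}

A natural way to make one eigenvalue small is to suppress one choice and keep the others equally likely. For $0<a\le1$, let $p^*(a)=\frac1d\big(a,\frac{d-a}{d-1},\dots,\frac{d-a}{d-1}\big)$. The least eigenvalue of $M(p^*(a))$ and the value $D(p^*(a))$ are
\[
\theta_d(a)=a\Big(1+\frac{1-a}{d-1}\Big),\qquad K_d(a)=\frac ad\ln a+\frac{d-a}d\ln\frac{d-a}{d-1}.
\]
The other eigenvalues equal $\frac{d-a}{d-1}\ge1$. Note that
\begin{equation}\label{eq:K}
K_d(1)=K_d'(1)=0,\qquad K_d''(a)=\frac1{a(d-a)},\qquad K_d(a)=\int_a^1\frac{x-a}{x(d-x)}\,\rmd x .
\end{equation}
The function $\theta_d$ increases from $0$ to $1$ on $[0,1]$, so we may define
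\[
\phi_d(\theta_d(a))=K_d(a)\quad(0\le a\le1),\qquad \phi_d(\tau)=0\quad(\tau\ge1).
\]
Then $0\le\phi_d\le\ln2$, and $\phi_d(\tau)$ is nonincreasing in $\tau$. It is also nonincreasing in $d$, because both $\theta_d(a)$ and $K_d(a)$ are. Two integrations by parts give
\begin{equation}\label{eq:int}
\int_0^1\phi_d(\tau)\,\rmd\tau=-\int_0^1\theta_dK_d'\,\rmd a=\frac1{6(d-1)}\int_0^1\frac{a(3d-2a)}{d-a}\,\rmd a=\kappa_d .
\end{equation}

We will show that each eigenvalue $\tau$ costs at least $\phi_d(\tau)$, and that these costs add up. Two lemmas are needed. Below, $\E$ and $\Var$ without a subscript refer to the uniform distribution.

\begin{lemma}\label{lem:mom}
Let $p$ be a probability vector on $r\ge2$ points, and suppose that $\zeta_i:=rp_i-1\ge-\nu$ for all $i$. Put $\chi^2(p)=\E\zeta^2$. Then
\[
\E\zeta^3\le(r-2)\nu\,\chi^2(p),\qquad \chi^2(p)\le2\Big(1+\frac{(r-2)\nu}3\Big)D(p).
\]
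\end{lemma}

\begin{proof}
Let $b=\max_i\zeta_i$. Since $\sum\zeta_i=0$, we have $b\le(r-1)\nu$ and $\sum\zeta_i^2\ge rb^2/(r-1)$. Expanding $\sum(\zeta_i-b)(\zeta_i+\frac b{r-1})^2\le0$ gives
\[
\sum\zeta_i^3\le\frac{r-3}{r-1}\,b\sum\zeta_i^2+\frac{rb^3}{(r-1)^2}\le\frac{r-2}{r-1}\,b\sum\zeta_i^2,
\]
which proves the first bound. The standard inequality $(1+\zeta)\ln(1+\zeta)-\zeta\ge\zeta^2/(2+2\zeta/3)$ for $\zeta\ge-1$, together with Cauchy--Schwarz, gives $(\E\zeta^2)^2\le2D(p)(\E\zeta^2+\E\zeta^3/3)$. The second bound follows.
\end{proof}

\begin{lemma}\label{lem:cmp}
Let $d\ge3$ and $0<\alpha\le1$, and put $\rho=\frac{d-\alpha}{d-1}$ and $w=\frac{d-\alpha}d$. If $\rho\tau\ge\alpha$, then
\[
\phi_d(\rho\tau)\le w\,\frac{d-1-\alpha}d\,\phi_{d-1}(\tau).
\]
\end{lemma}

\begin{proof}
We may assume $\rho\tau<1$. Write $\rho\tau=\theta_d(a)$ and $\tau=\theta_{d-1}(a')$ with $a,a'\in(0,1)$, and let $\delta=1-a'$. Using $\alpha\le\rho\tau$ and $w=\rho(d-1)/d$, we get
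\[
1-w\delta=\frac\alpha d+wa'\le\rho a'\Big(1+\frac\delta{d(d-2)}\Big).
\]
Hence
\[
\theta_d(1-w\delta)\le\rho a'\Big(1+\frac\delta{d(d-2)}\Big)\Big(1+\frac\delta{d-1}\Big)\le\rho a'\Big(1+\frac\delta{d-2}\Big)=\theta_d(a).
\]
The second inequality holds because the product of the two brackets is convex in $\delta$ and equals $1+\frac\delta{d-2}$ at $\delta=0$ and $\delta=1$. Thus $1-a\le w(1-a')$. Since $K_{d-1}''$ decreases on $(0,1]$, the quotient $K_{d-1}(1-v)/v^2$ increases with $v$. Therefore
\begin{equation}\label{eq:w2}
K_{d-1}(a)\le w^2K_{d-1}(a').
\end{equation}
Next, by Eq.~\eqref{eq:K},
\[
K_{d-1}(a)-K_d(a)=\int_a^1\frac{x-a}{x(d-1-x)}\cdot\frac1{d-x}\,\rmd x\ge\frac{K_{d-1}(a)}{d-\frac{1+a}2}.
\]
Here we used Chebyshev's integral inequality, as both factors increase, and then the convexity of the second factor. Since $d\ge3$, we have $\frac{1+a}2\ge\theta_d(a)\ge\alpha$. So $K_d(a)\le\frac{d-1-\alpha}{d-\alpha}K_{d-1}(a)$, and Eq.~\eqref{eq:w2} completes the proof.
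\end{proof}

\begin{prop}\label{prop:ent}
Let $p$ be a positive probability vector on $d\ge2$ points, and let $\tau_1\le\dots\le\tau_{d-1}$ be the eigenvalues of $M(p)$. Then
\begin{equation}\label{eq:ent}
D(p)\ge\sum_{i=1}^{d-1}\phi_d(\tau_i),
\end{equation}
with equality for every $p^*(a)$.
\end{prop}

\begin{proof}
Equality for $p^*(a)$ holds by definition, and this settles $d=2$. Let $d\ge3$ and argue by induction. Let $p_1=\alpha/d$ be a smallest entry, take $\rho$ and $w$ as in Lemma~\ref{lem:cmp}, and write $p=(p_1,wp')$. With $t=\theta_d(\alpha)=\alpha wd/(d-1)$, the chain rule for entropy reads
\begin{equation}\label{eq:chain}
D(p)=\phi_d(t)+wD(p').
\end{equation}

The operator $M(p)$ represents the form $\Var_pg$ relative to the form $\Var g$, on functions $g$ modulo constants. Since $(d-1)p_i'\ge\alpha/\rho$, the eigenvalues $\tau_i'$ of $M(p')$ are at least $\alpha/\rho$. Lemma~\ref{lem:cmp} and the induction hypothesis give
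\begin{equation}\label{eq:ind}
\sum_i\phi_d(\rho\tau_i')\le w\Big(1-\frac{1+\alpha}d\Big)D(p').
\end{equation}
By Eqs.~\eqref{eq:chain} and \eqref{eq:ind}, it suffices to prove
\begin{equation}\label{eq:goal}
\Delta:=\sum_i\phi_d(\tau_i)-\phi_d(t)-\sum_i\phi_d(\rho\tau_i')\le w\,\frac{1+\alpha}d\,D(p').
\end{equation}
We do so in the first two cases below, and prove Eq.~\eqref{eq:ent} directly in the third.

For $g=(g_1,g')$ we have
\begin{align*}
\Var g&=\tfrac{d-1}{d^2}(g_1-\E g')^2+\tfrac{d-1}d\Var g',\\
\Var_pg&=p_1w(g_1-\E_{p'}g')^2+w\Var_{p'}g'.
\end{align*}
The functional $\E_{p'}g'-\E g'$ has squared norm $\chi^2(p')$ relative to $\Var g'$. So there are coordinates $(\xi_0,\xi)$ in which
\[
\Var g=\xi_0^2+|\xi|^2,\qquad \Var_pg=t(\xi_0-\ell\cdot\xi)^2+\sum_i\rho\tau_i'\xi_i^2,\qquad|\ell|^2=\frac{\chi^2(p')}d .
\]
Thus $M(p)=A^\top A$ for a triangular matrix $A$ whose squared diagonal entries are $t$ and the $\rho\tau_i'$. By Weyl's theorem \cite{Weyl}, the logarithms of the singular values of an invertible matrix majorize the logarithms of the moduli of its eigenvalues. Together with a computation of the trace, this gives
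\begin{equation}\label{eq:maj}
(\ln\tau_i)_i\ \text{ majorizes }\ \big(\ln t,(\ln\rho\tau_i')_i\big),\qquad \sum_i\tau_i-t-\sum_i\rho\tau_i'=\frac{t\,\chi^2(p')}d .
\end{equation}

Put $\psi(\tau)=\tau\phi_d'(\tau)$. As $d\ge3$, this function is continuous on $(0,\infty)$, and it vanishes on $[1,\infty)$. At $\tau=\theta_d(a)<1$, the inequalities $\phi_d'\le0$, $K_d'\le0$ and $\theta_d''<0$ give
\begin{equation}\label{eq:psi}
\psi'(\tau)\le\tau\phi_d''(\tau)\le\frac{\theta_d(a)K_d''(a)}{\theta_d'(a)^2}=\frac{d-1}{(d-2a)^2}.
\end{equation}

\emph{Case 1: $d\ge4$.} By Eq.~\eqref{eq:psi}, the function $\frac{d-1}{(d-2)^2}\tau-\phi_d(\tau)$ is convex in $\ln\tau$. Hence \eqref{eq:maj} yields
\[
\Delta\le\frac{d-1}{(d-2)^2}\cdot\frac{t\,\chi^2(p')}d=\frac{w\,\alpha\,\chi^2(p')}{(d-2)^2}.
\]
Apply Lemma~\ref{lem:mom} to $p'$, with $r=d-1$ and $\nu=1-\alpha/\rho\le\frac d{d-1}(1-\alpha)$. We find
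\[
\alpha\chi^2(p')\le\Big(2\alpha+\frac{2d(d-3)}{3(d-1)}(1-\alpha)\Big)D(p')\le\frac{(d-2)^2}d(1+\alpha)D(p').
\]
The last step uses $(d-2)^2\ge d$ and
\[
3(d-1)(d-2)^2-2d^2(d-3)=(d-1)(d-4)^2+4>0.
\]
This proves \eqref{eq:goal}.

\emph{Case 2: $d=3$ and $\alpha\le1/2$.} Now $t\le5/8$. By \eqref{eq:maj}, we can move a pair $u\le v$ from $\{t,\rho\tau_1'\}$ to $\{\tau_1,\tau_2\}$, keeping $uv$ fixed and increasing $u+v$. Throughout, $u\le5/8$. The derivative of $\phi_3(u)+\phi_3(v)$ with respect to $u+v$ is $\frac{\psi(v)-\psi(u)}{v-u}$. By Eq.~\eqref{eq:psi}, $\psi'$ is bounded on $(0,1)$ by the positive increasing function $2/(9-8\tau)$, and it is zero beyond $1$. So this derivative is at most the mean of $2/(9-8\tau)$ over $[5/8,1]$, which is $\frac43\ln2<1$. Lemma~\ref{lem:mom} with $r=2$ now gives
\[
\Delta\le\frac{t\,\chi^2(p')}3=\frac{w\alpha\chi^2(p')}2\le w\alpha D(p')\le w\,\frac{1+\alpha}3\,D(p').
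\]

\emph{Case 3: $d=3$ and $\alpha>1/2$.} Let $\zeta=3p-1$ and $\chi=\chi(p)$. We may assume $\chi>0$. In terms of the elementary symmetric polynomials $e_2,e_3$ of $p$,
\begin{equation}\label{eq:sym}
\tau_1+\tau_2=6e_2=2-\chi^2,\qquad \tau_1\tau_2=27e_3=1-\tfrac32\chi^2+\E\zeta^3 .
\end{equation}
By Lemma~\ref{lem:mom}, $(1-\tau_1)(1-\tau_2)=\E\zeta^3-\chi^2/2<0$. Hence $\tau_1=\theta_3(a)$ for some $a<1$, and $\phi_3(\tau_2)=0$. It remains to show that $D(p)\ge D(p^*(a))$.

On three points, $\E g=0$ and $\E g^2=1$ imply $\E g^4=3/2$. For such $g$,
\[
\Var_pg=1+\E[\zeta(g^2-1)]-(\E[\zeta g])^2\ge1-\chi/\sqrt2-\chi^2 .
\]
So $1-\tau_1\le\chi/\sqrt2+\chi^2$. On the other hand, $1-\tau_1=\chi_*/\sqrt2+\chi_*^2$, where $\chi_*=(1-a)/\sqrt2=\chi(p^*(a))$. Thus $\chi\ge\chi_*$. The vectors $p$ and $p^*(a)$ have the same $\tau_1$, so by Eq.~\eqref{eq:sym} none of $\tau_2,e_2,e_3$ is larger for $p$ than for $p^*(a)$. Finally, entropy increases with the elementary symmetric polynomials (see \cite{JM}). Indeed,
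\[
\ln3-D(p)=\int_0^\infty\ln\Big(1+\frac{e_2x^2+e_3x^3}{1+x}\Big)\frac{\rmd x}{x^2},
\]
as one sees by summing $-p_i\ln p_i=\int_0^\infty[\ln(1+p_ix)-p_i\ln(1+x)]x^{-2}\,\rmd x$. Hence $D(p)\ge D(p^*(a))$.
\end{proof}

\section{Worst-case analysis}\label{sec:worst}

\subsection{The guaranteed gain}

Let $\omega_f$ and $\omega_D$ be the moduli of continuity of $f$ and $D$ on $\mathcal Y$ in the maximum norm. Put
\[
\mathrm{err}=nT_S+\omega_f(\varepsilon)+2T_1\omega_D(\varepsilon).
\]
This quantity tends to zero with $T_S$ and $\varepsilon$.

\begin{theorem}\label{thm:lower}
Let $T_s=\gamma^{s-1}T_1$, where $0<\gamma<1$ and $T_1>d\mu_1/2$. For almost every $y_0$, the output of every run with tolerance $\varepsilon$ satisfies
\[
f(c)-f(x)\ge\gamma\,\kappa_d\,\Lambda(f)-\mathrm{err}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:dyn}, each $\bar y_s$ is stable. Let $\tau_1\le\tau_2\le\cdots$ be the eigenvalues of $M(\bar y_s)$. Since $T_sM(\bar y_s)^{-1}\succeq-Q$, the min-max principle gives $T_s/\tau_i\ge\mu_i$. Apply Proposition~\ref{prop:ent} to each block and use $\phi_{d_j}\ge\phi_d$. This yields
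\[
D(\bar y_s)\ge\sum_i\phi_d(T_s/\mu_i).
\]
As $F_{T_1}$ is convex, $F_{T_1}(\bar y_1)\le F_{T_1}(c)=f(c)$. Eq.~\eqref{eq:cool} now gives
\[
f(c)-f(x)\ge\sum_i\sum_{s=1}^S(T_s-T_{s+1})\phi_d(T_s/\mu_i)-\omega_f(\varepsilon)-2T_1\omega_D(\varepsilon).
\]
For $2\le s\le S$ we have $T_s-T_{s+1}\ge\gamma(T_{s-1}-T_s)$. Since $\phi_d$ is nonincreasing and $T_1\ge\mu_i$, Eq.~\eqref{eq:int} shows that the inner sum is at least
\[
\gamma\int_{T_S}^{T_1}\phi_d(T/\mu_i)\,\rmd T\ge\gamma\kappa_d\mu_i-T_S .\qedhere
\]
\end{proof}

\subsection{Matching instances}

For the proof above to be tight, almost all blocks must follow the curve $p^*(a)$ and remain barely stable at every temperature. We arrange this by adding a vanishing proportion of auxiliary blocks, which supply a prescribed nonlinear field.

\begin{theorem}\label{thm:upper}
For every $d\ge2$ and $\kappa>\kappa_d$ there is an instance with all $d_j=d$ that has the following property. Take any decreasing schedule with $T_1>d\mu_1/2$ and $T_S$ sufficiently small. Then every run with sufficiently small tolerance, from any $y_0$, satisfies $f(c)-f(x)<\kappa\Lambda(f)$.
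\end{theorem}

\begin{proof}
\emph{Step 1: the field.} Put $H(u)=K_d(1-u)$. Then $H''(u)=1/((1-u)(d-1+u))$ is strictly increasing on $[0,1)$. Let $g=H'/H''$. With $L(u)=\ln\frac{d-1+u}{(d-1)(1-u)}$, we have
\[
g'(u)=1-\frac{d-2+2u}d\,L(u).
\]
So $g$ is strictly concave on $[0,1]$, with $g(0)=g(1)=0$ and $g'(0)=1$. By Eq.~\eqref{eq:int}, $\int_0^1g=(d-1)\kappa_d$.

Fix a small $\eta\in(0,1)$. Let $q_0$ be the minimum of finitely many tangent lines of $g$, including the one at $0$, such that $\int_0^1(q_0-g)\le\eta$. Then
\[
q(u):=(1+\eta)q_0(u)+2\eta u=\beta u-\sum_{l=1}^Ja_l(u-b_l)_+
\]
for some $a_l>0$ and $0<b_l<1$.

\emph{Step 2: the instance.} Let $R$ be a large even integer. Divide the blocks into a group $V_0$ of size $N=R^3$ and groups $V_1,\dots,V_J$ of size $R^2$. Let $l(j)$ be the index of the group containing $j$. Choose signs $\epsilon_j=\pm1$ with zero sum on each group. With $\delta_j=1-d\,y^{(j)}_1$ and $b_0=\eta$, define
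\begin{equation}\label{eq:inst}
f=\sum_{i<j}\big(\epsilon_i\epsilon_j+C_{l(i)l(j)}\big)\delta_i\delta_j-b_0\sum_{j\in V_0}\delta_j .
\end{equation}
Here $C$ is symmetric, and its only nonzero entries are
\[
C_{00}=\frac{1-\beta+\sum_la_l}{N-1},\qquad C_{ll}=\frac{1+Ra_lb_l^2}{R^2-1},\qquad C_{0l}=C_{l0}=-\frac{a_lb_l}{R^2}\qquad(l\ge1).
\]
They are $O(1/R)$, and we take $R$ so large that they are less than $\eta$ in absolute value.

We identify $\delta$ with the state $y$ in which the choices $2,\dots,d$ of each block are equally likely. Then $D(y)=\sum_jH(\delta_j)$ and $\|y-c\|^2=|\delta|^2/(d-1)$. Let $\mathcal S$ be the space of vectors $\delta$ that take a constant value $u_l$ on each $V_l$. On $\mathcal S$,
\begin{equation}\label{eq:red}
f=N\Big[-b_0u_0-\frac\beta2u_0^2+\sum_{l\ge1}\frac{a_l}2(u_0-b_lu_l)^2\Big].
\end{equation}
The Hessian of $f$ in $\delta$ preserves $\mathcal S$ and $\mathcal S^\perp$. On $\mathcal S^\perp$ it equals $\epsilon\epsilon^\top-\operatorname{diag}(1+C_{l(j)l(j)})$. The vectors of $\mathcal S^\perp$ that are supported on $V_0$ and orthogonal to $\epsilon$ are eigenvectors, so
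\begin{equation}\label{eq:Lam}
\Lambda(f)\ge(N-2)(d-1)(1-\eta).
\end{equation}

\emph{Step 3: a branch of equilibria.} Let $\mathcal P$ be the set of states in $\mathcal S$ with all $u_l\ge0$. On $\mathcal S$ the derivative $\partial f/\partial\delta_j$ is constant on each group. On $\mathcal P$ it is nonpositive wherever $\delta_j=0$, by Eq.~\eqref{eq:red}. Hence $\mathcal P$ is forward invariant under Eq.~\eqref{eq:ode}. The equilibria in $\mathcal P$ are the solutions of
\begin{align}
TH'(u_0)&=b_0+\beta u_0-\sum_{l\ge1}a_l(u_0-b_lu_l),\label{eq:e0}\\
TH'(u_l)&=Ra_lb_l(u_0-b_lu_l),\qquad l\ge1.\label{eq:el}
\end{align}
Eq.~\eqref{eq:el} says that $u_l=U_l(u_0)$, where $U_l$ is the inverse of the increasing convex function $v\mapsto b_lv+TH'(v)/(Ra_lb_l)$ on $[0,1)$. Eq.~\eqref{eq:e0} then becomes $h(u_0)=0$, where
\[
h(u)=b_0+\beta u-\sum_{l\ge1}a_l\big(u-b_lU_l(u)\big)-TH'(u).
\]
The function $h$ is strictly concave on $[0,1)$, positive at $0$, and tends to $-\infty$ at $1$. So it has exactly one root $u_0$, and $h'(u_0)<0$. Call the corresponding equilibrium $y^*(T)$.

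\emph{Step 4: stability.} Let $\lambda=\eta/(1+\sum_la_l)$, and suppose that $T\le2(d-1)$. For $u\in[0,1)$ and $v=(1-\lambda)\min(1,u/b_l)$,
\[
b_lv+\frac{TH'(v)}{Ra_lb_l}\le(1-\lambda)u+\frac{2(d-1)H''(1-\lambda)}{Ra_lb_l^2}\,u\le u
\]
once $R$ is large. Therefore $U_l(u)\ge v$, and so $u-b_lU_l(u)\le(u-b_l)_++\lambda u$. It follows that
\begin{equation}\label{eq:h}
h(u)\ge(1+\eta)g(u)+\eta u-TH'(u)\qquad\text{for }T\le2(d-1).
\end{equation}
At the root this gives $TH''(u_0)\ge1+\eta$. The same bound holds for larger $T$, since $H''(u_0)\ge1/(d-1)$. Thus $TH''(u_l)\ge1+\eta$ whenever $u_l\ge u_0$. If instead $0<u_l<u_0$, then Eq.~\eqref{eq:el} gives, for large $R$,
\[
TH''(u_l)\ge TH'(u_l)/u_l\ge Ra_lb_l(1-b_l)\ge1+\eta .
\]

The Hessian of $F_T$ at $y^*(T)$ splits over three subspaces: $\mathcal S^\perp$, $\mathcal S$, and the directions that fix every $y_1^{(j)}$. It is positive definite on $\mathcal S^\perp$ by the bounds just proved. On $\mathcal S$, its block in the variables $u_1,\dots,u_J$ is diagonal and positive, and the Schur complement is $-Nh'(u_0)>0$. On the third subspace only $TD$ contributes. Hence $y^*(T)$ is asymptotically stable for every $T$, and its basin of attraction is open. By Proposition~\ref{prop:dyn} and Step 3, this basin contains $y^*(T')$ for every $T'$.

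\emph{Step 5: the output.} At $T_1$ the equilibrium is unique, so $\bar y_1=y^*(T_1)$. By Step 4 and induction, $\bar y_s=y^*(T_s)$ for all $s$ if the tolerance is small enough. As $T\to0$, Eq.~\eqref{eq:h} gives $H'(u_0)/u_0\ge\eta/T$, so $u_0\to1$. Eq.~\eqref{eq:el} then gives $u_l\to1$ for every $l$.

At $\delta=\mathbf 1$, the derivative $\partial f/\partial\delta_j$ equals $-b_0-q(1)<0$ on $V_0$ and $-Ra_lb_l(1-b_l)<0$ on $V_l$. So for small $T_S$ and $\varepsilon$, no greedy step selects the first choice, and the output has $\delta=\mathbf 1$. By Eq.~\eqref{eq:red},
\[
f(c)-f(x)=N\Big(b_0+\int_0^1q\Big)=N\big((d-1)\kappa_d+O(\eta)\big).
\]
Comparison with Eq.~\eqref{eq:Lam} proves the theorem for small $\eta$ and large $R$.
\end{proof}

\section{Application to MAX-$k$-CUT}\label{sec:cut}

Let $W\ne0$ be the weight matrix of a graph on $m$ vertices. It is symmetric with zero diagonal, and weights of either sign are allowed. Let $w_{\rm tot}=\sum_{i<j}w_{ij}$ and $\mathcal E=\sum_i|\lambda_i(W)|$. The MCPP form of MAX-$k$-CUT in \cite{SW} has $d_j=k$ and
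\[
f(x)=-\mathrm{cut}(x)=-w_{\rm tot}+\sum_{i<j}w_{ij}\,x^{(i)}\cdot x^{(j)}.
\]
The eigenvalues of $Q$ are the numbers $\lambda_i(W)/k$, each repeated $k-1$ times. Since $W$ has trace zero, $\Lambda(f)=\frac{k-1}{2k}\mathcal E$.

\begin{prop}\label{prop:cut}
Let $T_s=\gamma^{s-1}T_1$ with $T_1>|\lambda_{\min}(W)|/2$. For almost every $y_0$, every run satisfies
\begin{equation}\label{eq:cut}
\mathrm{cut}(x)\ge\frac{k-1}k\,w_{\rm tot}+\frac\gamma{12}\Big(k\ln\frac k{k-1}-\frac{k-1}k\Big)\mathcal E-\mathrm{err}.
\end{equation}
For $k=2$ the constant is optimal in the following sense. Given $\kappa>(4\ln2-1)/24$, there is a complete graph with weights arbitrarily close to $1$ on which the output has surplus less than $\kappa\mathcal E$. This holds for all $\gamma$ close to $1$, almost every $y_0$, and all sufficiently small $T_S$ and $\varepsilon$.
\end{prop}

\begin{proof}
Eq.~\eqref{eq:cut} is Theorem~\ref{thm:lower}. For optimality, take the instance \eqref{eq:inst} with $d=2$ and $b_0=0$. In the variables $z_j=\epsilon_j\delta_j$ it reads $\sum_{i<j}w_{ij}z_iz_j$, where $w_{ij}=1+O(1/R)$. This equals $w_{\rm tot}-2\,\mathrm{cut}$, and the factor $2$ only rescales the temperature. We keep the scale of Eq.~\eqref{eq:inst}.

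The function $h$ now extends to an odd function on $(-1,1)$. For $T<1+2\eta\le2$, Eq.~\eqref{eq:h} gives $h'(0)>0$. Then $c$ is not stable, and the only other equilibria in $\mathcal S$ are a pair $\pm y^*(T)$, written in the coordinates $\delta$. They are asymptotically stable by Step 4, and
\[
F_T(y^*(T))=-N\int_0^{u_0}h<0=F_T(c).
\]
In particular $T_1>\mu_1\ge1+2\eta$. If $\gamma\ge\frac{1+\eta}{1+2\eta}$, then some $T_s$ lies in $[1+\eta,1+2\eta)$.

At this temperature $F_{T_s}$ is strictly convex along $\mathcal S^\perp$, because $H''\ge1$ on $(-1,1)$. An equilibrium $\delta$ and its projection to $\mathcal S$ are both critical points of $F_{T_s}$ on $\delta+\mathcal S^\perp$, so they coincide. By Proposition~\ref{prop:dyn} we get $\bar y_s=\pm y^*(T_s)$, and by symmetry we may take the plus sign. At any lower temperature $T'$, the trajectory from $y^*(T)$ stays in $\mathcal P$ and has negative free energy. It therefore converges to $y^*(T')$ and not to $c$. The rest of Step 5 applies unchanged.
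\end{proof}

For $k=2,3,4,5$, the coefficient of $\gamma\mathcal E$ in Eq.~\eqref{eq:cut} is at least $0.0738$, $0.0458$, $0.0333$ and $0.0263$, respectively. Local optimality alone gives no bound of this form.

\begin{example}\rm
Replace each vertex of a Paley graph by two adjacent twins, and each edge by $K_{2,2}$. A sign vector $z$ that separates all twins satisfies $Wz=-z$. It is thus a strict local optimum of MAX-CUT, with surplus $m/4$. However, $\mathcal E$ has order $m^{3/2}$. By Eq.~\eqref{eq:cut}, the ODE approach finds a surplus of order $m^{3/2}$, which is the order of the optimum.
\end{example}

\begin{rmk}\rm
In \cite{SW}, $T_1$ is deliberately chosen lower, to diversify the solutions. For $k=2$ our argument still applies. With $z_j=2y_1^{(j)}-1$, every equilibrium has $f-f(c)=-\frac T2\sum_jz_jH'(z_j)$. Since $H(z)\le zH'(z)/2$, it satisfies $F_T\le f(c)$. So for any $T_1$, the proof of Theorem~\ref{thm:lower} gives a surplus of at least $\gamma\sum_i\mu_i\int_0^{T_1/\mu_i}\phi_2-\mathrm{err}$.
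\end{rmk}

Finally, we compare the constant $(4\ln2-1)/24$ with that of an exact solver. In the following proof, the step at fixed $t$ is the saturation argument of \cite{JTY}.

\begin{prop}
Every weighted graph has a cut of weight at least $w_{\rm tot}/2+\mathcal E/8$. For complete graphs of odd order this is the maximum cut.
\end{prop}

\begin{proof}
For $t\ge0$, let $v(t)\le0$ be the minimum of $z^\top(W+tI)z$ on $[-1,1]^m$, attained at $z_t$. The matrix $W+tI$ is positive semidefinite on the coordinates where $|(z_t)_j|<1$. Hence the number of remaining coordinates is at least the number $N(t)$ of eigenvalues of $W$ below $-t$. So $|z_t|^2\ge N(t)$, and
\[
v(t')\le v(t)-(t-t')N(t)\qquad(0\le t'<t).
\]
Summing over finer and finer partitions gives $v(0)\le-\int_0^\infty N(t)\,\rmd t=-\mathcal E/2$. As $W$ has zero diagonal, $v(0)$ is attained at a sign vector, whose cut has weight $w_{\rm tot}/2-v(0)/4$. The complete graph of odd order $m$ has maximum surplus $(m-1)/4$ and energy $2(m-1)$.
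\end{proof}

\section{Conclusion and discussion}\label{sec:end}

For quadratic MCPP, the worst-case gain of the slowly cooled ODE approach is exactly $\kappa_d$ times the sum of the critical temperatures. Geometric cooling loses at most the factor $\gamma$. For MAX-CUT, the resulting constant is $(4\ln2-1)/3\approx0.59$ times that of an exact solver.

Three questions remain open. First, for $k\ge3$ our extremal instances are not MAX-$k$-CUT instances, so the symmetry between colors may allow a larger constant in Eq.~\eqref{eq:cut}. Second, we have not bounded the time needed at each temperature. Third, the inequalities \eqref{eq:cool} and \eqref{eq:ent} hold for objectives of any degree, but the Hessian then changes along the run. A guarantee for the star discrepancy objective of \cite{SW} would require control of this change.

\end{document}
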